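# Global stability of the $SI^*V^*$ spreading model is coNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowzari, Ogura, Preciado and Pappas introduced the $SI^*V^*$ model of spreading on networks and conjectured that an eigenvalue test decides global stability of its mean-field disease-free equilibrium. We show that, unless P = NP, no efficient test decides it, even approximately. For every constant $C\ge2$, it is NP-hard to distinguish models in which the infection persists from an open set of initial states, from models in which it always dies out, even when the infection rates are multiplied by any common factor up to $C$. The hard models have directed contact graphs, heterogeneous rates, one infected state, and a number of vigilant states that depends only on $C$. All of them have reproduction number below $1/C$ and no endemic equilibrium. Without any complexity assumption, the construction also gives such models with exponentially many coexisting persistent regimes, and models in which deleting contacts destroys global stability.

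## I. Introduction

In the classical network epidemic models, one eigenvalue decides whether the disease is eradicated. This makes it possible to certify a vaccination policy on a large network. Nowzari, Ogura, Preciado and Pappas [1] sought the same conclusion for their $SI^*V^*$ model, in which any number of infected and vigilant states can be used to represent non-exponential waiting times. For the mean-field equations they proved a sufficient condition for global stability of the disease-free equilibrium, and a weaker eigenvalue condition for local stability. They conjectured that the local condition is also global [1, Sec. IV].

If the conjecture fails, one could still hope to close the gap between the two conditions with a better matrix, a semidefinite program, or a richer family of Lyapunov functions. In this paper we prove a lower bound against all such improvements. Unless P = NP, every polynomial-time sufficient condition for global stability is conservative by an unbounded factor.

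### Literature review

Lajmanovich and Yorke [2] proved that the local threshold is global for the network SIS model. Earn and McCluskey [3] prove global stability for a broad class of models with uniform susceptibility and no reinfection. When vaccination and reinfection are both present, the usual comparison argument need not reach the local threshold; see [4] for a recent example. Imperfect vaccines can produce endemic equilibria below threshold [5]. The models constructed here have no endemic equilibrium.

Chains of immune states are known to produce oscillations above threshold [6], and periodic orbits can coexist with a stable endemic equilibrium [7]. We use such chains below threshold. We also use the effect of a pulsed transition rate on average flux, which is studied in [8] under the name gain of entrainment.

Hardness results in control are surveyed in [9]. The closest one we know is due to Ahmadi [10], who proved that asymptotic stability of cubic homogeneous vector fields is NP-hard to decide. There the linearization vanishes and the coefficients may have either sign. Here the equilibrium is exponentially stable, and the only nonlinearity is mass-action infection with nonnegative rates. For stochastic SIR epidemics, computing infection probabilities is NP-hard [11]. That problem concerns the exponentially large state space that the mean-field approximation removes. We know of no published hardness result for the mean-field $SI^*V^*$ model.

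Encoding combinatorial constraints by mutual inhibition goes back to Hopfield and Tank [12]. Our task is to obtain inhibition from infection alone and to control every trajectory of the resulting system.

### Statement of contributions

Our main result is Theorem V.4. For each $C\ge 2$ it turns a Boolean formula into a mean-field $SI^*V^*$ model on a directed graph, with heterogeneous rates, one infected state, and a number of vigilant states depending only on $C$. The model has reproduction number below $1/C$ and a unique equilibrium. If the formula is satisfiable, the infection can persist. Otherwise it always dies out, even after the infection rates are scaled by any factor up to $C$.

It follows that global stability is coNP-hard to decide, and that the eradication threshold is NP-hard to approximate within any constant factor. The construction also disproves the conjecture of [1] unconditionally, with exponentially many persistent regimes. Finally, if many infected states are allowed, two vigilant states suffice for hardness, whereas with one the eigenvalue test is correct.

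### Organization

Section II collects two known results. Section III recalls the model and defines the components of our networks, and Section IV analyzes them. Section V assembles the components and proves the main theorem. Section VI concludes.

## II. Preliminaries

Inequalities between vectors are entrywise, and $\rho$ denotes the spectral radius. For a bounded function $f$ we write $\bar f=\limsup_{t\to\infty}f(t)$. If $\dot f\le u-af$ with $a>0$, then $\bar f\le\bar u/a$.

*Graph theory.* For an undirected graph $G$, we write $|G|$ for the number of vertices, $\alpha(G)$ for the largest size of an independent set, and $u\sim v$ for adjacency. We use the following gap form of the inapproximability of $\alpha$ on graphs of bounded degree.

**Lemma II.1 (Independent sets [13], [14]).** *For every $A>1$ there are an integer $d$ and a polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(G,q)$, where $G$ has maximum degree at most $d$ and $q$ is a positive integer, such that $\alpha(G)\ge q$ if $\varphi$ is satisfiable and $\alpha(G)\le q/A$ otherwise.*

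We may increase $d$ so that $d\ge A$. Since $\alpha(G)\ge |G|/(d+1)$, replacing $q$ by $\max\{q,\lceil |G|/(d+1)\rceil\}$ preserves both cases. We therefore assume

$$|G|\le(d+1)q. \tag{1}$$

**Lemma II.2 (Nonnegative matrices [15]).** *Let $K\ge0$ satisfy $Kv<v$ for some $v>0$. Then $\rho(K')<1$ whenever $0\le K'\le K$, and $0\le x\le Kx$ implies $x=0$.*

## III. Model description

In the mean-field $SI^*V^*$ model [1], each of $N$ nodes carries a probability vector on one susceptible state, $m$ infected states and $n$ vigilant states. Until Remark V.7 we take $m=1$. The equations are

$$
\begin{aligned}
\dot S_i&=\textstyle\sum_\ell(\gamma_i^\ell V_i^\ell-\theta_i^\ell S_i)-\lambda_iS_i,\\
\dot I_i&=\lambda_iS_i-\delta_iI_i,\\
\dot V_i^\ell&=\delta_i^\ell I_i+\theta_i^\ell S_i-\gamma_i^\ell V_i^\ell+\textstyle\sum_{\ell'}(\mu_i^{\ell'\ell}V_i^{\ell'}-\mu_i^{\ell\ell'}V_i^\ell).
\end{aligned}\tag{2}
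$$

All rates are nonnegative, $\delta_i=\sum_\ell\delta_i^\ell$, and the *force* on node $i$ is $\lambda_i=c\sum_{j\ne i}\beta_{ij}I_j$. The model itself has $c=1$. The *scale* $c>0$ is used to measure stability margins.

In all our models, $S$ can be reached from every state. Hence there is a unique disease-free equilibrium (DFE), with susceptible probabilities $S_i^*$, and every solution with $I\to0$ converges to it. Define

$$R=\rho\big([S_i^*\beta_{ij}/\delta_i]\big),\qquad R_W=\rho\big([\beta_{ij}/\delta_i]\big).$$

We call $R$ the reproduction number. The global condition of [1] is $cR_W<1$. The local condition is $cR<1$, and it makes the DFE locally exponentially stable. Thus the *eradication threshold*

$$c^*=\inf\{c>0:\text{the DFE is not globally asymptotically stable at scale }c\}$$

satisfies $1/R_W\le c^*\le1/R$. The conjecture of [1] would give $c^*=1/R$.

We use three kinds of node. Their rates depend on integers $b\ge300$ and $k$, as listed in Table I.

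| Symbol | Meaning |
|---|---|
| $\theta=b^4$ | vaccination rate |
| $\gamma=b^{-2}$ | waning rate of the vaccine |
| $L=k^3$ | recovery rate |
| $p=k^5$ | number of stages of natural immunity |
| $\nu=2^{-k^2}$ | seeding strength; note that $L\nu\le1$ |
| $w=k^{-2}$ | time window for an outbreak |

*Table I: Parameters of the components.*

A **store** has a vaccinated state $U$ and a chain of immune states of total mean duration one:

$$
\begin{aligned}
\dot S&=\gamma U+pV^p-(\theta+\lambda)S, &\dot I&=\lambda S-LI, &\dot U&=\theta S-\gamma U,\\
\dot V^1&=LI-pV^1, &\dot V^\ell&=p(V^{\ell-1}-V^\ell), &&2\le\ell\le p.
\end{aligned}\tag{3}
$$

Its *output* is $z=LI$. The other two kinds are SIRS nodes:

$$\dot S=V-\lambda S,\qquad\dot I=\lambda S-\delta I,\qquad\dot V=\delta I-V.$$

A **gate** has $\delta=L$ and output $z=LI$. A **meter** with input $z$ has $\delta=\kappa\le1/20$, force $c\kappa z$ and output $y=I$. Thus

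$$\dot y=\kappa(czS-y). \tag{4}$$

An **oscillator** with *seed* $h$ consists of two stores with forces

$$\lambda_1=cb(z_2+L\nu h),\qquad\lambda_2=cb(z_1+L\nu h). \tag{5}$$

Its output is $z_1$.

A **switch** with *drive* $z_0$ and *inhibition* $g$ consists of a gate and a store. The gate has force $c(bz_0+b^2g)$ and output $z_{\rm g}$. The store has force $cbz_{\rm g}$, and its output is the output of the switch.

All inputs are bounded, continuous and nonnegative. In Section V they will be nonnegative linear combinations of outputs, so the network has the form (2).

To give all nodes the same number of states, we add copies of an existing state other than $S$. A copy has the same outgoing rates and contagiousness as the original, and no inflow. Its mass decays exponentially, and the total mass of a state and its copies obeys the original equations. We can therefore ignore the copies.

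## IV. Analysis of the components

A store is almost entirely vaccinated at equilibrium, so it responds weakly to a moderate steady force. However, mass that is infected in a short pulse becomes susceptible again, nearly all at once, one time unit later. A second pulse can reinfect it before it is vaccinated. An oscillator generates such pulses. Inhibition drains the gate of a switch, so that pulses can no longer pass through it.

Once its force $\lambda(t)$ is given, the equations of a node are the forward equations of a Markov chain, which we call the *individual*. The integrals of $\lambda S$ and of $LI$ are its expected numbers of infections and recoveries. If the individual of a store is in $S$ at time $s$, then its next jump is an infection occurring by time $t$ with probability at least

$$e^{-\theta(t-s)}\big(1-e^{-\int_s^t\lambda}\big). \tag{6}$$

Throughout this section, $k$ is sufficiently large in terms of $b$; in particular $L\ge b^2$. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$ with $b$ fixed, uniformly over the permitted initial states, inputs and times. Put

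$$r=e^{-5}\gamma/\theta,\qquad\eta=2e^{-b/6}.$$

Since $b\ge300$, we have $\eta<r$.

The *cohort* of a store is the set of states $I,V^1,\dots,V^{4k^3}$, and $M$ denotes its mass. The time needed to pass through any part of the sequence $I,V^1,\dots,V^p$ has variance at most $L^{-2}+p^{-1}=o(w^2)$. By Chebyshev's inequality, each of the following holds with probability $1-o(1)$, whatever the force.

- **(T1)** An individual in $I$ or in some $V^\ell$ reaches $S$ within time $1+w$.
- **(T2)** An individual in the cohort does not reach $S$ within time $1-5w$.
- **(T3)** An individual in $I$ stays in the cohort for time at least $3w$.

**Lemma IV.1 (Return of a cohort).** *Let $1+2w\le T\le1+3/k$. Suppose the force on a store satisfies $\int_s^t\lambda\le b(t-s)+o(1)$ for $w\le s\le t\le T$. If $M(0)\ge1/2$, then $S(T)\ge(1+r)/2-o(1)$.*

*Proof.* By (T1) and (T2), an individual starting in the cohort reaches $S$ during $[1-5w,T]$ with probability $1-o(1)$. The integral of $\theta+\lambda$ over this interval is $o(1)$. So it is in $S$ at time $T$ with probability $1-o(1)$.

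Now consider any other individual. By (T1), with probability $1-o(1)$ it is in $U$ at time $w$ or visits $S$ during $[w,T]$. The integral of $\lambda$ over any subinterval of $[w,T]$ of length $1/\theta$ is at most one. There are three cases.

- From $S$ at a time at least $T-2/\theta$, it stays in $S$ until $T$ with probability at least $e^{-4}$.
- From $U$ at a time at most $T-1/\theta$, it first leaves $U$ during $[T-1/\theta,T]$ with probability at least $e^{-1}\gamma/\theta$. It then stays in $S$ until $T$ with probability at least $e^{-2}$.
- From $S$ at a time before $T-2/\theta$, it moves to $U$ within time $1/\theta$ with probability at least $e^{-2}$. The second case then applies.

In each case it is in $S$ at time $T$ with probability at least $r$. Hence $S(T)\ge M(0)+r(1-M(0))-o(1)$, which gives the claim. ∎

Call a store *loaded* if $M\ge1/2$ and $M+U\ge1-\eta$. Call a signal $z$ *active* if

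$$\int_s^tz\ge\frac{t-s}4-1\qquad\text{for all }0\le s\le t.$$

**Lemma IV.2 (Sustained outbreaks).** *Let $c=1$ and $1/10\le h\le1$, and let both stores of an oscillator be loaded at time $t_0=0$. Then there are times $t_j$ with $1+7w\le t_{j+1}-t_j\le1+3/k$ such that, for all $j\ge0$,*

$$\int_{t_j+w}^{t_{j+1}-w}z_1=o(1),\qquad\int_{t_{j+1}-w}^{t_{j+1}+w}z_1\ge\frac13. \tag{7}$$

*In particular, $z_1$ is active.*

*Proof.* We construct $t_1$ and show that both stores are again loaded at $t_1$. The argument then repeats with no accumulation of errors. Put $T=1+7w$ and $X=I_1+I_2$. By (5),

$$\dot X\le bL\max_iS_i\,(X+2\nu)-LX. \tag{8}$$

*Step 1: the quiet period.* An individual in $S$ at a time $t\le1-5w$ either started outside both the cohort and $U$, or has left $U$, or has violated (T2). Therefore

$$S_i(t)\le\eta+\gamma+o(1)\le\frac1{2b}\qquad(0\le t\le 1-5w).$$

On this interval (8) gives $X\le2e^{-Lt/2}+2\nu$, and so $X(1-5w)\le3\nu$. On $[1-5w,T]$, using only $S_i\le1$ in (8), we get $X+2\nu\le5\nu e^{12bk}$. Since $Lw=k$ and $\nu=2^{-k^2}$, these bounds imply

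$$\int_w^T(\lambda_i+z_i)=o(1),\qquad X(T)=o(1). \tag{9}$$

In particular, an infection during $[w,T]$ has probability $o(1)$. Lemma IV.1 and (T1) now give

$$S_i(T)\ge\frac{1+r}2-o(1),\qquad S_i(T)+U_i(T)=1-o(1). \tag{10}$$

*Step 2: an outbreak occurs.* For $T\le t\le T+2/k$, let $\Lambda_i(t)=\int_T^t\lambda_i$. By (6) and (10),

$$I_2(t)+\int_T^tz_2\ \ge\ \int_T^t\lambda_2S_2\ \ge\ \tfrac12\big(1-e^{-\Lambda_2(t)}\big).$$

Also $b\int_T^tz_2\le\Lambda_1(t)$ and $bh\ge1$. Substituting in (5) yields

$$\dot\Lambda_1\ge L\Big(\frac b2\big(1-e^{-\Lambda_2}\big)-\Lambda_1+\nu\Big), \tag{11}$$

and the same holds with the indices exchanged.

Let $\Lambda=\min(\Lambda_1,\Lambda_2)$. By concavity, $\frac b2(1-e^{-x})\ge\frac32x$ on $[0,b/4]$. Thus $\dot\Lambda\ge L(\Lambda/2+\nu)$ almost everywhere while $\Lambda\le b/4$. Since $2\nu(e^{k^2}-1)\to\infty$, the function $\Lambda$ first reaches $b/4$ at some time $t_1\in[T,T+2/k]$.

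*Step 3: the outbreak is short.* Let $t'=\max(T,t_1-w)$. We claim that $\Lambda_i(t')=o(1)$ for both $i$. This is trivial if $t'=T$. Otherwise, $\dot\Lambda\ge L\Lambda/2$ gives

$$\Lambda(t'+w/2)\le\tfrac b4e^{-k/4}=o(1).$$

Put $a=1-e^{-\Lambda_2(t')}$. Since $\Lambda_2$ is nondecreasing, $\Lambda_2(t'+w/2)\ge a$. By (11), also $\Lambda_1(t'+w/2)\ge\frac b2a(1-e^{-k/2})\ge a$. Hence $a=o(1)$. The same argument applies to $\Lambda_1(t')$, which proves the claim.

*Step 4: the stores are reloaded.* We have $\Lambda_i(t_1)\ge b/4$ and $e^{-b/4}\le\eta/2$. By (6) and Step 3, the individual of store $i$ is infected during $[t',t_1]$ with probability at least $S_i(T)-\eta/2-o(1)$. By (T3), the same lower bound holds for $M_i(t_1)$. Moreover, $U_i(t_1)\ge U_i(T)-o(1)$. By (10) and $\eta<r$, both stores are loaded at $t_1$.

The first part of (7) follows from (9) and

$$\int_T^{t'}z_1\le I_1(T)+\Lambda_1(t')=o(1).$$

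The second part holds because an individual infected during $[t',t_1]$ recovers by $t_1+w$ with probability at least $1-e^{-k}$.

Finally, any interval $[s,t]\subset[0,\infty)$ contains at least $\frac34(t-s)-2$ of the disjoint windows $[t_j-w,t_j+3w]$, $j\ge1$. So a nonnegative signal with integral at least $1/3$ over each window is active. ∎

The next lemma shows that an oscillator needs its seed, whatever its initial state. Taking upper limits successively in (3) and (4) gives, for every store and every meter,

$$\bar z\le\bar\lambda\bar S,\qquad\bar S\le\frac{\gamma+\bar z}{\theta},\qquad\bar y\le c\bar z. \tag{12}$$

In the last inequality, $z$ is the input of the meter. Put $\Gamma(b,k)=4be^{L/2}$.

**Lemma IV.3 (Weak seed).** *Let $C\ge2$, $c\le C$ and $b^3>8C^2$. If the seed of an oscillator satisfies $c\bar h\le1/\Gamma(b,k)$, then from every initial state $\bar z_i\le1$, $\bar S_i\le2/\theta$ and $c\bar z_i\le\bar h/2$.*

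*Proof.* Integrating the equation for $U_i$ gives $\int_s^tS_i\le(1+t-s)/\theta$. By (5), $X=I_1+I_2$ satisfies

$$\dot X\le a(t)X+2cbh,\qquad a=L\big(cb(S_1+S_2)-1\big).$$

Since $2cb/\theta\le1/2$, we have $\int_s^ta\le L/2-L(t-s)/2$. Variation of constants gives

$$\bar z_i\le L\bar X\le4be^{L/2}c\bar h\le1.$$

Then (12) gives $\bar S_i\le2/\theta$. It also shows that $\zeta=\max_i\bar z_i$ satisfies $\zeta\le2cb^{-3}(\zeta+\bar h)$. Hence $c\zeta\le4C^2b^{-3}\bar h\le\bar h/2$. ∎

**Lemma IV.4 (Uninhibited switch).** *Let $c=1$. Let a switch be driven by an oscillator that has the same $b,k$ and satisfies the hypotheses of Lemma IV.2. If $b^2g\le1$ at all times and the store of the switch has $I(0)\ge3/4$, then the output of the switch is active.*

*Proof.* By (7), the force on the gate has integral at most $t-s+o(1)$ over each $[s,t]\subset[t_j+w,t_{j+1}-w]$. Let $E_j=[t_j+2w,t_{j+1}-w]$. For $t\in E_j$, the gate satisfies $I(t)\le e^{-k}+\int_{t-w}^t\lambda=o(1)$. Consequently

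$$\int_s^tz_{\rm g}\le t-s+o(1)\qquad\text{for }[s,t]\subset E_j. \tag{13}$$

The length of $E_j$ lies between $1+4w$ and $1+3/k$. At its start, the individual of the gate is in $S$ or $V$ with probability $1-o(1)$. So at its end the gate has

$$S\ge(1-e^{-1})e^{-1}-o(1)\ge1/5.$$

By (7), the force on the gate then has integral at least $b/3$ within time $2w$. Therefore

$$\int_{t_{j+1}-w}^{t_{j+1}+2w}z_{\rm g}\ge\tfrac15(1-e^{-b/3})(1-e^{-k})\ge\tfrac16. \tag{14}$$

We show by induction that the store has $M(t_j+2w)\ge1/2$. For $j=0$ this follows from (T3). Suppose it holds for $j$. By (13), Lemma IV.1 applies on $E_j$ and gives $S(t_{j+1}-w)\ge(1+r)/2-o(1)$. By (6) and (14), the individual of the store is infected during $[t_{j+1}-w,t_{j+1}+2w]$ with probability at least $(1+r-\eta)/2-o(1)$. Since $\eta<r$, (T3) completes the induction.

The same infections give the output an integral of at least $1/3$ over $[t_{j+1}-w,t_{j+1}+3w]$. So the output is active. ∎

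**Lemma IV.5 (Inhibited switch).** *Let $C\ge2$, $c\le C$, $0<\tau\le1$ and $b\ge10C/\tau$. If $cg\ge\tau$ on $[s,t]$, then for every drive and every state at time $s$, the output of the switch satisfies*

$$\int_s^tz\le b^{-4}(t-s)+3L.$$

*Proof.* Since $z\le L$, we may assume $t>s+2$. Let $H=\tau b^2\le L$. The gate satisfies $\dot S\le1-HS$, so $S\le2/H$ on $[s+1,t]$. It also satisfies

$$\frac{d}{dt}(S+I)=V-z_{\rm g}\le1+LS-L(S+I).$$

Hence $S+I\le4/H$ on $[s+2,t]$. Integrating the equality in this display, we find that the force $\lambda=cbz_{\rm g}$ on the store obeys

$$\int_u^{u'}\lambda\le Cb\,(4/H+u'-u),\qquad s+2\le u\le u'\le t. \tag{15}$$

Suppose the individual of the store enters $S$ at a time $u\in[s+2,t]$. Let $\xi$ be exponential with rate $\theta$. The probability that this stay in $S$ ends with an infection by time $t$ is at most

$$\int_u^te^{-\theta(u'-u)}\lambda(u')\,du'=\mathbb E\int_u^{\min(t,u+\xi)}\lambda\le Cb\Big(\frac4H+\frac1\theta\Big)\le\frac12.$$

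Let $Z$ be the expected number of infections during $[s+2,t]$. Each infection ends a stay in $S$, and there are three kinds of stay.

- A stay in progress at time $s+2$ contributes at most one.
- At any time, the probability of being in a later stay that was entered from $U$ is at most $\gamma/\theta=b^{-6}$. By (15), these stays contribute at most $b^{-6}(\frac12+Cb(t-s))$.
- The expected number of later stays entered from $V^p$ is at most $Z+1$. These contribute at most $(Z+1)/2$.

Adding the three bounds and solving for $Z$ gives $Z\le4+2Cb^{-5}(t-s)$. The lemma follows from $\int_s^tz\le2L+Z+1$. ∎

**Lemma IV.6 (Meters).**

*(i) Let $c=1$. If a meter has an active input, $y(0)\ge1/8$ and $V(0)\le1/4$, then $y\ge1/10$ at all times.*

*(ii) Let $\kappa=1/(3Lb^4)$. If the input of a meter is the output of a switch satisfying the hypotheses of Lemma IV.5 on $[s,t]$, then*

$$y(t)\le e^{-\kappa(t-s)}y(s)+2cb^{-4}.$$

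*Proof.* (i) Since $\dot V\le\kappa-V$, we always have $V\le1/4$. While $y\le1/8$, we therefore have $S\ge1/2$ and $\dot y\ge\kappa(z/2-1/8)$. Integrating from the last time at which $y=1/8$ gives $y\ge1/8-\kappa/2\ge1/10$.

(ii) Let $\xi$ be exponential with rate $\kappa$. Lemma IV.5 applies to every subinterval of $[s,t]$, so

$$\int_s^te^{-\kappa(t-u)}z(u)\,du=\mathbb E\int_{\max(s,t-\xi)}^tz\le\frac{b^{-4}}\kappa+3L=\frac{2b^{-4}}\kappa.$$

Now integrate $\dot y\le\kappa(cz-y)$. ∎

## V. Hardness of global stability

Fix $C\ge2$. We choose the following constants in order. Each depends only on $C$.

1. Choose $b_0\ge300$ with $b_0^3>8C^2$, and then $k_0$ large enough for Section IV. Let $\Gamma_0=\Gamma(b_0,k_0)$.
2. Let $A=10C^2\Gamma_0$, take $d\ge A$ from Lemma II.1, and put $\tau=1/(20C(d+1)\Gamma_0)$.
3. Choose $b>\max\{b_0,\ 80C^4(d+1),\ 10C/\tau\}$, and then $k$ large enough for Section IV.
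4. Put $\kappa=1/(3k^3b^4)$, and choose $J$ with $2^J\ge\Gamma(b,k)$.

Let $G$ have maximum degree at most $d$, and let $q$ satisfy (1). The network $\mathcal N(G,q)$ has four parts, and all its meters use the rate $\kappa$.

- The *counter* is a meter with input $\frac5q\sum_{v}y_v$, where the $y_v$ are defined below. Its output is $h_1$.
- For $j=1,\dots,J$, *relay* $j$ is an oscillator with parameters $(b_0,k_0)$ and seed $h_j$, followed by a meter. The output of this meter is $h_{j+1}$.
- The *clock* is an oscillator with parameters $(b,k)$ and seed $h_{J+1}$. Its output is $z_0$.
- Each vertex $v$ of $G$ has a switch with parameters $(b,k)$, drive $z_0$ and inhibition $g_v=\sum_{u\sim v}y_u$. The switch is followed by a meter with output $y_v$.

The contact graph has $N=3|G|+3J+3$ nodes. It is strongly connected and has no self-loops.

The relays avoid a circular choice of constants. The switches need $b$ to be large compared with $d$, while the gap $A$, which determines $d$, must be large compared with the constant $\Gamma$ of the oscillator that reads the counter. The relays read the counter with constants fixed before $d$. They then shrink a weak signal until it is too weak for the clock.

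**Proposition V.1 (Unique equilibrium).** *The network $\mathcal N(G,q)$ has $R<1/C$. For $c\le C$, every solution in which each store satisfies $\bar S\le2/\theta$, with its own value of $\theta$, converges to the DFE. In particular, the DFE is the only equilibrium.*

*Proof.* Let $\hat S_i=2/\theta_i$ for stores and $\hat S_i=1$ for other nodes. Put $K=[C\hat S_i\beta_{ij}/\delta_i]$. We construct a positive vector $v$ with $Kv<v$. Outputs are positive multiples of the $I_i$, so we may work in output coordinates. Let $\sigma=1/(10C(d+1))$.

| Node | Entry of $v$ | Upper bound on the entry of $Kv$ |
|---|---|---|
| store in an oscillator | $1/(2C)$ | $4Cb_0^{-3}$ |
| counter or relay meter | $1$ | $1/2$ |
| gate | $2Cb^2$ | $b/2+Cb^2d\sigma$ |
| store in a switch | $\sigma/(2C)$ | $4C^2/b$ |
| vertex meter | $\sigma$ | $\sigma/2$ |

The bound for the counter uses (1). By the choice of $b_0$ and $b$, the last column is strictly smaller than the middle one in every row. Since $S_i^*\le\hat S_i$, Lemma II.2 gives $CR<1$.

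If $\bar S_i\le\hat S_i$ for all $i$, then (2) gives $\bar I\le K\bar I$. Hence $\bar I=0$ by Lemma II.2. At an equilibrium each store has $S=\gamma U/\theta\le2/\theta$, so every equilibrium is disease-free. ∎

**Proposition V.2 (Extinction).** *If $\alpha(G)\le q/A$, then the DFE of $\mathcal N(G,q)$ is globally asymptotically stable for every $c\in(0,C]$.*

*Proof.* Take any solution, and put $x_v=cy_v\le C$. Let $u\sim v$ and $f=\min(x_u,x_v)$. If $f\ge\tau$ on $[s,t]$, then both switches are inhibited there. Lemma IV.6(ii) and $2C^2b^{-4}\le\tau/2$ give

$$f(t)\le e^{-\kappa(t-s)}f(s)+\tau/2.$$

Thus $f\le\tau$ at some time. After that time $f\le3\tau/2$, as we see by applying the inequality from the start of any excursion above $\tau$.

It follows that at every sufficiently late time, the vertices with $x_v>2\tau$ form an independent set. Then $\sum_vx_v\le C\alpha(G)+2\tau|G|$. By (1) and (12),

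$$c\bar h_1\le5C\Big(\frac CA+2\tau(d+1)\Big)=\frac1{\Gamma_0}.$$

Apply Lemma IV.3 and (12) to the relays in turn. Each relay store has $\bar S\le2/b_0^4$, and $\bar h_{j+1}\le\bar h_j/2$. Hence $c\bar h_{J+1}\le2^{-J}\le1/\Gamma(b,k)$. So Lemma IV.3 also applies to the clock. Its stores have $\bar S\le2/b^4$, and $\bar z_0\le1$.

Each gate now has $\bar z_{\rm g}\le C(b+b^2d)$. The store that follows it therefore has

$$\bar\lambda\le C^2(d+1)b^3\le\theta/2.$$

By (12), this store satisfies $\bar z\le(\gamma+\bar z)/2$. Hence $\bar z\le\gamma$ and $\bar S\le2/\theta$.

All stores satisfy the condition of Proposition V.1, so the solution converges to the DFE. Local stability follows from $cR<1$. ∎

**Proposition V.3 (Persistence).** *Let $c=1$, and let $F$ be a maximal independent set of $G$ with $|F|\ge q$. There is a set of initial states with nonempty interior in the state space from which, for all $t\ge0$,*

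$$y_v(t)\ge1/20\quad(v\in F),\qquad y_v(t)\le b^{-3}\quad(v\notin F). \tag{16}$$

*Proof.* Consider the initial states with the following properties.

- All oscillator stores are loaded.
- For $v\in F$, the store of the switch of $v$ has $I\ge3/4$.
- The counter, the relay meters and the meters of vertices in $F$ have $y\ge1/8$ and $V\le1/4$.
- The other meters have $y\le b^{-4}$.

This set has nonempty interior in the product of simplices. At time zero, (16) holds with strict inequalities.

Suppose that (16) holds on $[0,t^*]$. Regard the functions $y_v$ as external inputs to the counter and the gates, and extend them as constants after $t^*$. The network becomes a cascade of components, whose solution on $[0,t^*]$ is the true one. We apply Section IV along this cascade.

The input of the counter is at least $1/4$, so it is active. Lemmas IV.6(i) and IV.2, used alternately, give $1/10\le h_j\le1$ for all $j\le J+1$. Thus the clock satisfies the hypotheses of Lemma IV.2.

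If $v\in F$, then $v$ has no neighbor in $F$, so $b^2g_v\le d/b\le1$. Lemmas IV.4 and IV.6(i) give $y_v\ge1/10$ on $[0,t^*]$.

If $v\notin F$, then $v$ has a neighbor in $F$ by maximality, so $g_v\ge1/20\ge\tau$. Lemma IV.6(ii) gives $y_v\le3b^{-4}$ on $[0,t^*]$.

So (16) is still strict at $t^*$. By continuity, it holds for all time. ∎

**Theorem V.4 (Hardness of eradication).** *For every $C\ge2$ there are an integer $n$ and a polynomial-time map from 3-CNF formulas $\varphi$ to mean-field $SI^*V^*$ models with one infected state, $n$ vigilant states, heterogeneous rational rates and a strongly connected directed contact graph, such that:*

*(i) $R<1/C$, and for every $c\in(0,C]$ the DFE is the only equilibrium and is locally exponentially stable;*

*(ii) if $\varphi$ is unsatisfiable, the DFE is globally asymptotically stable for every $c\in(0,C]$;*

*(iii) if $\varphi$ is satisfiable, then at $c=1$ there is a nonempty open set of initial states from which some node has $I_i(t)\ge1/20$ for all $t\ge0$.*

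*Proof.* Map $\varphi$ to $(G,q)$ by Lemma II.1, and output $\mathcal N(G,q)$ with $n=1+\max(k_0,k)^5$. The infection rates into the counter equal $5\kappa/q$. All other rates lie in a finite set of rationals that depends only on $C$. So the map runs in polynomial time.

Propositions V.1 and V.2 give (i) and (ii). Proposition V.3, applied to a maximum independent set, gives (iii). ∎

**Corollary V.5 (Limits of stability criteria).** *Consider mean-field $SI^*V^*$ models on directed graphs with heterogeneous rates.*

*(i) Deciding global asymptotic stability of the DFE is coNP-hard.*

*(ii) Approximating $c^*$ within any constant factor is NP-hard.*

*(iii) Consider any system of certificates of global stability that are sound, of polynomial size, and checkable in polynomial time. Unless NP = coNP, for every $C\ge2$ some model with $c^*\ge C$ has no certificate.*

*Proof.* In Theorem V.4, satisfiable formulas give models that are not globally stable, so $c^*\le1$. Unsatisfiable formulas give globally stable models with $c^*\ge C$. This proves (i) and (ii). If every model with $c^*\ge C$ had a certificate, then unsatisfiability would be in NP. This proves (iii). ∎

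Part (iii) covers Lyapunov functions with short, efficiently checkable proofs, however hard they are to find. The next consequences need no complexity assumption.

**Corollary V.6 (Multistability and removal of contacts).** *Fix $C\ge2$. Among models with $R<1/C$, no endemic equilibrium and a number of states depending only on $C$, there are:*

*(i) models on arbitrarily many nodes $N$ with $2^{N/6-O_C(1)}$ pairwise disjoint compact forward-invariant sets, each having nonempty interior and containing no disease-free state;*

*(ii) a globally stable model in which the infection can persist after some contact edges are deleted.*

*Proof.* (i) Let $G$ consist of $q$ disjoint edges. It has $2^q$ maximal independent sets, each of size $q$, and $N=6q+3J+3$. For each of these sets, take the closure of the union of the orbits in Proposition V.3. The resulting sets are disjoint and contain no disease-free state, by (16).

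(ii) Let $G$ be the complete graph on $q=d+1$ vertices. Then $\alpha(G)=1\le q/A$, so Proposition V.2 applies. Deleting all edges from vertex meters to gates gives the network of the edgeless graph on $q$ vertices. Proposition V.3 applies to that network. ∎

In particular, the conjecture of [1] is false. Moreover, no exact criterion for global stability can be monotone in the individual infection rates, as both criteria of [1] are.

**Remark V.7 (Two vigilant states suffice).** Declare the states $V^1,\dots,V^{p-1}$ of each store to be infected states with zero infection rates, as is done for incubation in [1]. The differential equations do not change. After adding copies of states, Theorem V.4 therefore holds with two vigilant states and a number of infected states depending only on $C$.

With one vigilant state and $\gamma_i>0$, we have $\dot S_i\le\gamma_i(1-S_i)-\theta_iS_i$ for any $m$. Then $\bar S_i\le S_i^*$, and the standard linear comparison argument shows that the local condition of [1] is global. So the eigenvalue test is correct for one vigilant state, and hardness begins at two.

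## VI. Conclusions

We have shown that the gap between the local and global conditions of [1] cannot be closed efficiently, even up to a constant factor, unless P = NP. The obstruction comes from synchronized waves of reinfection, and it is present in models that have a single equilibrium and a very small reproduction number.

Our results concern the mean-field equations. The proof uses directed contacts, widely separated rates and a very large constant number of states. We do not know whether hardness holds for symmetric infection rates or for identical nodes. We also have no upper bound on the complexity of global stability, and do not know whether it is decidable for this model.

## References

[1] C. Nowzari, M. Ogura, V. M. Preciado, and G. J. Pappas, "A general class of spreading processes with non-Markovian dynamics," arXiv:1509.03904, 2015.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

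[3] D. J. D. Earn and C. C. McCluskey, "Global stability of epidemic models with uniform susceptibility," *Proceedings of the National Academy of Sciences*, vol. 122, no. 49, e2510156122, 2025.

[4] J. Arino and P. van den Driessche, "A resident-traveller model for global aspects of vaccination," arXiv:2611.01555, 2026.

[5] C. M. Kribs-Zaleta and J. X. Velasco-Hernández, "A simple vaccination model with multiple endemic states," *Mathematical Biosciences*, vol. 164, pp. 183–201, 2000.

[6] H. W. Hethcote, H. W. Stech, and P. van den Driessche, "Nonlinear oscillations in epidemic models," *SIAM Journal on Applied Mathematics*, vol. 40, pp. 1–9, 1981.

[7] F. Scarabel, H. Coldwell, and T. Cassidy, "Genuine and spurious bistability in a simple epidemic model with waning immunity," arXiv:2511.09196, 2025.

[8] R. Katz, T. Kriecherbauer, L. Grüne, and M. Margaliot, "On the gain of entrainment in a class of weakly contractive bilinear control systems with applications to the master equation and the ribosome flow model," arXiv:2307.03568, 2023.

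[9] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, pp. 1249–1274, 2000.

[10] A. A. Ahmadi, "On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields," arXiv:1112.0741, 2011.

[11] M. Shapiro and E. Delgado-Eckert, "Finding an individual's probability of infection in an SIR network is NP-hard," arXiv:1001.0595, 2010.

[12] J. J. Hopfield and D. W. Tank, "'Neural' computation of decisions in optimization problems," *Biological Cybernetics*, vol. 52, pp. 141–152, 1985.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, pp. 501–555, 1998.

[14] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, "Derandomized graph products," *Computational Complexity*, vol. 5, pp. 60–75, 1995.

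[15] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
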